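# Variational EM for the Degree-corrected Latent Block Model from Arbitrary Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-corrected latent block model (DC-LBM) is fitted by a variational expectation-maximization (EM) algorithm. Zhao, Hao and Zhu proved that the global maximizer of the variational criterion is consistent, and left the behavior of the algorithm open. Existing guarantees for algorithms of this kind require either an informative initial value or only two clusters. We remove both restrictions by making three changes: we fit a sufficiently large fixed number of equally weighted clusters, keep the odds ratios of the fitted block matrix slightly away from one, and allow one cluster at a time to be reseeded. We prove that every stable point of the resulting local search determines the numbers of row and column clusters and all but an $O(1/d)$ fraction of the labels, where $d$ is the number of edges per node. A randomized implementation attains this accuracy in polynomial time from every initial value. The results hold for any fixed numbers of clusters, any aspect ratio and any positive identifiable block matrix, once $d$ exceeds a constant. When $d$ diverges, ordinary variational EM iterations then bring the error down to the oracle Chernoff exponent of the Poisson model.

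*Keywords:* biclustering, global convergence, local maxima, overparametrization, variational expectation-maximization

## 1 Introduction

Many data sets record links between objects of two kinds, such as users and films, or messages and words. Biclustering divides each kind into groups that connect to the other kind in a similar way. The latent block model of Govaert and Nadif (2003) gives this task a likelihood. Because the row and column labels are dependent given the data, the model is usually fitted through a variational approximation (Govaert and Nadif, 2008).

Zhao, Hao and Zhu (2022) added degree parameters in the manner of Karrer and Newman (2011), which gives the DC-LBM. They showed that the observed degrees estimate these parameters whatever the current label probabilities are. They also proved that the variational estimator is consistent when the average degrees diverge. Like the theory of Brault et al. (2020), this result concerns the global maximizer of a nonconcave criterion, with the numbers of clusters known. Their paper ends by asking for a guarantee for the computed solution, with more than two clusters and with degree parameters, and for a way to select the numbers of clusters.

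The available algorithmic results are of two types. The first type assumes an informative initial value. Amini et al. (2013) and Li and Le (2023) need labels that are better than chance. Zhang and Zhou (2020) need a warm start. Zhou and Amini (2020) refine a spectral estimate in bipartite networks. The strongest result we know for variational EM is that of Liu, Wang and Yue (2026). They obtain the optimal error exponent in general stochastic block models from a spectral initial value, with a known number of communities and without degree correction.

The second type allows uninformative initial values but treats two communities. Mukherjee et al. (2018), Sarkar et al. (2021) and Yin et al. (2020) study when randomly initialized variational updates succeed or fail. Liu et al. (2024) show that high-temperature Glauber dynamics becomes correlated with two planted communities from any start. With more clusters there are further obstacles. Three-component Gaussian mixtures already have bad local maxima (Jin et al., 2016), and Bhamidi et al. (2026) exhibit an overlap gap for modularity in block models.

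In this paper, we show that a modified variational EM algorithm needs no initial information and no knowledge of the exact numbers of clusters. We fit $Q$ equally weighted clusters on each side, where $Q$ is a large constant. We remove a set of vanishing volume from the parameter space. We also let the algorithm replace the parameters of one cluster at a time. Theorem 1 states that this local search has no spurious stable points. Theorem 2 states that it succeeds in polynomial time from every initial value, including one chosen adversarially after seeing the data. We use essentially the assumptions of Zhao, Hao and Zhu, so neither assortativity nor full rank is required. Polynomial-time recovery by spectral methods is well known. What is new, to our knowledge, is that ascent of the variational criterion is enough.

The main idea is to keep the labels undecided. With equal weights, the entropy term rewards sharing each true cluster among several fitted clusters, and a positive fraction of its nodes then remain undecided among them. The restriction on the parameter space couples the undecided rows to the undecided columns. If two true clusters have been confused, this coupling creates a direction of positive curvature. Two observations of Zhao, Hao and Zhu make the search computable: the degree estimates never change, and all labels on one side can be optimized in closed form.

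Several ingredients come from other work. Fitting too many components and pruning them appears in Dasgupta and Schulman (2007), and relocating components appears in Ueda et al. (2000). Our averaging argument for deleting a cluster follows the analysis of swap heuristics by Arya et al. (2004) and Kanungo et al. (2004). Instability of uninformative mean-field solutions was studied by Ghorbani et al. (2019). The coupling argument for leaving a saddle point is that of Jin et al. (2017). The final refinement in Theorem 3 uses a standard contraction argument of the kind found in Zhang and Zhou (2020) and Liu, Wang and Yue (2026).

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendix.

## 2 Model

Let $A$ be an $m\times n$ adjacency matrix. Row $i$ has true label $z_i\in\{1,\dots,K\}$ and column $j$ has true label $w_j\in\{1,\dots,L\}$. We condition on these labels throughout. The entries $A_{ij}$ are independent Poisson or Bernoulli variables with means $P_{ij}=\theta_i\lambda_j\mu_{z_iw_j}$.

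Let $e_i$, $f_j$ and $\bar S$ be the row sums, the column sums and the total of $P$. The canonical parametrization of Zhao, Hao and Zhu can be written as
$$P_{ij}=\bar D_{ij}\,\mu^*_{z_iw_j},\qquad \bar D_{ij}=e_if_j/\bar S .$$
The ratio $P_{ij}/\bar D_{ij}$ depends only on the labels, because $e_i/\theta_i$ depends only on $z_i$ and $f_j/\lambda_j$ only on $w_j$. Summing over a row of cluster $a$ gives
$$\sum_j f_j\,\mu^*_{aw_j}=\bar S,\qquad a=1,\dots,K. \tag{1}$$

Let $d_i^r$ and $d_j^c$ be the observed row and column degrees, and put
$$S=\sum_{i,j}A_{ij},\qquad D_{ij}=d_i^rd_j^c/S,\qquad N=m+n,\qquad d=S/N .$$
Thus $D_{ij}$ is the product $\hat\theta_i\hat\lambda_j$ of the degree estimates. We use $a,b$ for true clusters and $k,l$ for fitted clusters.

## 3 Variational expectation-maximization algorithm

### 3.1 General framework

We fit $Q$ clusters on each side. The label probabilities are the rows of $x\in[0,1]^{m\times Q}$ and $y\in[0,1]^{n\times Q}$. The entrywise logarithm of the fitted block matrix is $\Gamma$, and its $k$th row $\Gamma_k$ is called the *profile* of row cluster $k$. The criterion is
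$$J(x,y,\Gamma)=H(x,y,\Gamma)-\omega_1\sum_{i,k}x_{ik}\log x_{ik}-\omega_2\sum_{j,l}y_{jl}\log y_{jl},$$
where
$$H(x,y,\Gamma)=\sum_{i,j,k,l}x_{ik}y_{jl}\big(A_{ij}\Gamma_{kl}-D_{ij}e^{\Gamma_{kl}}\big).$$
With $\omega_1=\omega_2=1$ this is, up to a constant, the criterion of Zhao, Hao and Zhu with uniform cluster weights. That choice is allowed whenever $m\asymp n$. For an arbitrary aspect ratio we take $\omega_1=\max(1,n/m)$ and $\omega_2=\max(1,m/n)$.

For a constant $R$, the parameter space is
$$\mathcal C=\Big\{\Gamma\in[-R,R]^{Q\times Q}:\ |\Gamma_{kl}-\Gamma_{kl'}-\Gamma_{k'l}+\Gamma_{k'l'}|\ge d^{-3/4}\ \text{ for all }k\ne k',\ l\ne l'\Big\}. \tag{2}$$
The odds-ratio constraints remove a fraction $O(Q^4d^{-3/4})$ of the cube. They apply to the fitted matrix only, and not to $\mu^*$.

### 3.2 E step

Given $y$, the score of a profile $\gamma\in\mathbb R^Q$ for row $i$ is the concave function
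$$g_i(\gamma)=\sum_{j,l}y_{jl}\big(A_{ij}\gamma_l-D_{ij}e^{\gamma_l}\big).$$
The unique maximizer of $J$ over $x$ is $X(y,\Gamma)$, whose entries are $X_{ik}\propto\exp\{g_i(\Gamma_k)/\omega_1\}$. We call this update a *row half-step*. The formula makes sense for any real matrix $y$. The *column half-step* $Y(x,\Gamma)$ is defined symmetrically. An E step is a row half-step followed by a column half-step.

### 3.3 M step and reseeding

The usual M step sets $e^{\Gamma_{kl}}=(x^TAy)_{kl}/(x^TDy)_{kl}$.

A *row reseeding* draws $k_0$ and $k_1$ independently and uniformly from $\{1,\dots,Q\}$. It then replaces $\Gamma_{k_0}$ by $\Gamma_{k_1}+t$, where $t_1,\dots,t_Q$ are independent with density proportional to $1/(|t_l|+1/d)$ on $[-2R,2R]$. This law proposes both near copies of existing profiles and distant profiles. A *column reseeding* does the same to a column of $\Gamma$.

### 3.4 Initial values and output

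The initial values are arbitrary. At the end we merge fitted clusters with similar profiles. Put
$$\alpha_k=\frac1m\sum_ix_{ik},\qquad \beta_l=\frac1n\sum_jy_{jl},\qquad \|v\|_y^2=\sum_l\beta_lv_l^2 .$$
Call row cluster $k$ *heavy* if $\alpha_k\ge d^{-1/2}$. Link two heavy clusters if $\|\Gamma_k-\Gamma_{k'}\|_y\le d^{-1/8}$, and take the connected components as groups. Attach every other cluster to the group of its nearest heavy cluster. The *merged row labels* are the sums of the $x_{ik}$ within groups. Columns are merged symmetrically.

Let $\Delta=\max\{\log N,\ \max_id_i^r/\omega_1,\ \max_jd_j^c/\omega_2\}$. We have not optimized the exponents below.

> **Algorithm 1: Variational EM with reseeding**
>
> **Input:** $A$, $Q$, any label probabilities $y$, and any $\Gamma\in\mathcal C$. Set $x=X(y,\Gamma)$.
>
> **Repeat** the following round. Form four candidates from the current state:
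>
> 1. an M step, followed by an E step;
> 2. a row reseeding;
> 3. a column reseeding, followed by a column half-step;
> 4. $\lceil\Delta\rceil$ E steps started from $y+\xi/\sqrt{\omega_2}$, where $\xi$ is uniform on the sphere of radius $\Delta^{-12}$ in $\mathbb R^{n\times Q}$.
>
> Discard any candidate whose block matrix is undefined or lies outside $\mathcal C$. Finish each remaining candidate with a row half-step. Move to the best one if it raises $J$ by at least $\Delta^{-22}$.
>
> **Until** $\lceil\Delta^3\rceil$ consecutive rounds have produced no move.
>
> **Output:** the merged row and column labels.

## 4 Asymptotic properties

We assume the following for a constant $c_0\in(0,1/2]$.

- $H_1$: Each true row cluster has at least $c_0m$ members, and each true column cluster has at least $c_0n$ members.
- $H_2$: $c_0r\le P_{ij}\le r/c_0$ for all $i,j$, where $r=r_{mn}\le1$.
- $H_3$: Any two rows of $\mu^*$ differ by at least $c_0$ in some entry, and so do any two columns.

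These are the assumptions of Zhao, Hao and Zhu, with the separation in $H_3$ and the boundedness of $r$ made explicit. They imply $K,L\le1/c_0$ and $c_0^4\le\mu^*_{ab}\le c_0^{-4}$. We take $R\ge1+4\log(1/c_0)$. We allow any $\omega_1,\omega_2\ge1$ for which $m\omega_1$ and $n\omega_2$ lie in $[c_0N,N/c_0]$.

Positive constants $c,C$, with or without a numerical subscript, depend only on $c_0$ and $R$. Constants $c_Q,C_Q$ may also depend on $Q$. **Every result below assumes $H_1$–$H_3$ and**
$$Q\ge Q_0,\qquad mnr/N\ge d_0,$$
**where $Q_0=Q_0(c_0,R)$ and $d_0=d_0(c_0,R,Q)$ are sufficiently large constants.** Write $\Lambda=N\log Q$.

We first compare fitted profiles with ideal ones. Given $y$, the ideal profile of the true row cluster $a$ is
$$p^a_l=\log\frac{\sum_jf_jy_{jl}\mu^*_{aw_j}}{\sum_jf_jy_{jl}},$$
with $p^a_l=0$ if $\beta_l=0$. Note that $|p^a_l|\le R-1$. For $u\in[0,1]^{m\times Q}$ with row sums at most one, define
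$$W(u,\Gamma)=nr\sum_{i,k}u_{ik}\|\Gamma_k-p^{z_i}\|_y^2,\qquad F(u,\Gamma)=\sum_{i,k}u_{ik}\{g_i(p^{z_i})-g_i(\Gamma_k)\}.$$

**Proposition 1.** *There is an event $\Omega$, of probability at least $1-e^{-N}$, on which $\bar S/2\le S\le 2\bar S$ and the following statements hold, together with their column versions. For all $s\in[0,1]^m$ and $t\in[0,1]^n$,*
$$|s^T(A-P)t|+|s^T(D-\bar D)t|\le CS\sqrt{(\log Q)/d}. \tag{3}$$
*For all $y$, all $u$ as above and all $\Gamma\in[-R-1,R+1]^{Q\times Q}$,*
$$cW(u,\Gamma)-C\Lambda\le F(u,\Gamma)\le CW(u,\Gamma)+C\Lambda. \tag{4}$$

In particular, $d\asymp mnr/N$ on $\Omega$. The error in (4) grows only like $\log Q$, so the error per fitted cluster is small when $Q$ is large. This is what allows the algorithm to give up one cluster cheaply.

**Definition 1.** The rows are *settled* at $(x,y,\Gamma)$ if $W(x,\Gamma)\le C_1\Lambda$ and $\max_k\alpha_k\le c_0/2$. Settled columns are defined symmetrically.

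**Proposition 2.** *For a suitable $C_1$, the following holds on $\Omega$. If $\Gamma\in\mathcal C$ and the rows are not settled, then with probability at least $1/d$ a row reseeding stays in $\mathcal C$ and, after a row half-step, raises $J$ by at least $cN$. The same holds for columns.*

For label probabilities $q\in[0,1]^{m\times K}$, the misclassification rate is $M_{\rm row}=\min_\pi m^{-1}\sum_i(1-q_{i,\pi(z_i)})$, where $\pi$ ranges over permutations. We define $M_{\rm col}$ likewise.

**Definition 2.** A state $(x,y,\Gamma)$ is *accurate* if merging gives exactly $K$ row groups and $L$ column groups, and the merged labels satisfy
$$M_{\rm row}+M_{\rm col}\le C_2(\log Q)/d .$$

The next result says that a settled state is either accurate or unstable. Recall that $H$ is bilinear in its first two arguments.

**Proposition 3.** *For a suitable $C_2$, the following holds on $\Omega$. Suppose $\Gamma\in\mathcal C$ and both sides are settled. Put $\hat x=X(y,\Gamma)$ and $\hat y=Y(x,\Gamma)$. Then either $(x,y,\Gamma)$ is accurate, or there are nonzero $u\in\mathbb R^{m\times Q}$ and $v\in\mathbb R^{n\times Q}$ with zero row sums such that*
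$$H(u,v,\Gamma)^2\ge9\Big(\omega_1\sum_{i,k}\frac{u_{ik}^2}{\hat x_{ik}}\Big)\Big(\omega_2\sum_{j,l}\frac{v_{jl}^2}{\hat y_{jl}}\Big). \tag{5}$$

**Definition 3.** A state with $\Gamma\in\mathcal C$ is *stable* if

1. $(x,y)$ is a local maximizer of $J(\cdot,\cdot,\Gamma)$;
2. $J$ cannot be raised by changing one row of $\Gamma$ within $\mathcal C$ and taking a row half-step, nor by changing one column within $\mathcal C$ and taking a column half-step.

Stable states exist, since every global maximizer is stable. We can now state the two main results.

**Theorem 1.** *With probability at least $1-e^{-N}$, every stable state is accurate.*

**Theorem 2.** *Let $A\in\Omega$. From every initial value, Algorithm 1 stops after at most $CN\Delta^{27}$ half-steps. With probability at least $1-1/N$ over its own randomness, it stops at an accurate state.*

A Chernoff bound gives $\Delta\le C(d+\log N)$ with probability at least $1-1/N$. The running time is therefore polynomial, with an exponent that does not depend on $K$, $L$ or $Q$. When $d$ is polylogarithmic, the number of iterations is nearly linear in $N$. The rate $1/d$ also improves on the rate $d^{-1/2+\delta}$ that Zhao, Hao and Zhu obtained for their global maximizer.

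*Remark 1.* Theorem 1 fails without the odds-ratio constraints in (2). Take $x$ and $y$ uniform and $\Gamma=0$. Then $(x,y)$ maximizes $J(\cdot,\cdot,0)$. Moreover $g_i(\gamma)=(d_i^r/Q)\sum_l(\gamma_l-e^{\gamma_l})$ is maximized at $\gamma=0$, so no reseeding helps. This uninformative state is also a fixed point of the original variational EM algorithm. Some modification is thus unavoidable in a theorem about all initial values.

*Remark 2.* Theorems 1 and 2 also apply to an undirected degree-corrected block model, by running Algorithm 1 on its symmetric adjacency matrix. Independence is used only to prove (7) below. That bound can be applied to the upper and lower triangles separately, and a zero diagonal contributes only $O(N)$. The event $\Omega$ then has probability at least $1-2e^{-N}$.

Finally, the output can be passed to the unmodified algorithm of Zhao, Hao and Zhu. That algorithm alternates the usual M step with E steps in which $\omega_1=\omega_2=1$ and the logarithms of the estimated cluster proportions are added to the scores. For $K,L\ge2$, let
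$$I_i=\min_{a\ne z_i}\max_{0\le t\le1}\sum_jP_{ij}\Big\{1-\big(\mu^*_{aw_j}/\mu^*_{z_iw_j}\big)^t\Big\},$$
and define $I'_j$ likewise for columns. By (1), in the Poisson model $I_i$ is the Chernoff information for testing the label of row $i$ when its expected degree, $\mu^*$ and all column parameters and labels are known. Quantities of this kind determine the minimax rate in degree-corrected models (Gao et al., 2018).

**Theorem 3.** *Suppose that $K,L\ge2$, that $Q$ is fixed, and that $mnr/N\to\infty$. Run $\lceil3\log N\rceil$ iterations of the unmodified algorithm from the output of Algorithm 1, and assign each node to its most probable cluster. For every fixed $\varepsilon>0$, with probability tending to one,*
$$M_{\rm row}+M_{\rm col}\le\frac1m\sum_ie^{-(1-\varepsilon)I_i}+\frac1n\sum_je^{-(1-\varepsilon)I'_j}.$$
*In particular, if all $I_i$ and $I'_j$ exceed $(1+\varepsilon)\log N$, then all labels are recovered with probability tending to one.*

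## 5 Conclusion

With extra equally weighted clusters, a small restriction on the odds ratios and single-cluster reseeding, ascent of the variational criterion recovers the DC-LBM from every initial value. It also finds the numbers of clusters. No more is required of the network than in the consistency theory for the global maximizer.

The results concern a modified algorithm. We do not analyze the particular spectral initial value used by Zhao, Hao and Zhu. The constants $Q_0$ and $d_0$ and the exponent in Theorem 2 are large, and we report no numerical experiments. We do not know the smallest admissible $Q$, or whether reseeding can be omitted when the initial value is random.

## Appendix A: Proofs

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\mathbf 1$ for a vector of ones, and $A(U,V)=\sum_{i\in U,j\in V}A_{ij}$.

### A.1 Proof of Proposition 1

Let $\mathcal M$ be the set of $m\times n$ matrices with entries in $[-1,1]$ that have at most $Q^2$ distinct rows and at most $Q^2$ distinct columns.

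**Lemma 1.** *With probability at least $1-e^{-N}$, we have $\bar S/2\le S\le2\bar S$ and, for all $M\in\mathcal M$,*
$$|\langle A-P,M\rangle|+|\langle D-\bar D,M\rangle|\le C\big(r\|M\|_F^2+\Lambda\big). \tag{6}$$

*Proof.* Fix partitions of the rows and of the columns into at most $Q^2$ parts each. Let $Z$ be the sum of $A$ over one cell, and let $\nu=EZ$. For Poisson or Bernoulli entries, $Ee^{t(Z-\nu)}\le e^{\nu t^2}$ when $|t|\le1$. Put
$$\zeta=\sup_{|t|\le1}\{t(Z-\nu)-\nu t^2\}.$$
Chernoff's bound on each tail gives $\mathbb P(\zeta>s)\le2e^{-s}$, and hence $Ee^{\zeta/2}\le3$.

The cells are independent, and there are at most $Q^4\le N$ of them because $N\ge d_0$. Therefore $\mathbb P(\sum\zeta>s)\le3^Ne^{-s/2}$. Take $s=C\Lambda$ and a union bound over the at most $Q^{2N}$ pairs of partitions. With probability at least $1-e^{-N}$,
$$|\langle A-P,M\rangle|\le C\big(r\|M\|_F^2+\Lambda\big)\qquad\text{for all }M\in\mathcal M. \tag{7}$$
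Choosing $M=\sqrt{\Lambda/(mnr)}\,\mathbf 1\mathbf 1^T$ gives $|S-\bar S|\le C\sqrt{mnr\Lambda}\le\bar S/2$.

Now put $\bar e=e/\bar S$ and $\hat f=d^c/S$. Both are probability vectors, and
$$D-\bar D=(d^r-e)\hat f^T+\bar e\,(d^c-f)^T-(S-\bar S)\,\bar e\hat f^T .$$
It follows that $\langle D-\bar D,M\rangle=\langle A-P,\,M_1+M_2-M_3\rangle$, where
$$M_1=M\hat f\mathbf 1^T,\qquad M_2=\mathbf 1\bar e^TM,\qquad M_3=\mathbf 1\bar e^TM_1 .$$
All three matrices belong to $\mathcal M$. Since $\bar e_i\le C/m$, Jensen's inequality gives $\|M_2\|_F\le C\|M\|_F$ and $\|M_3\|_F\le C\|M_1\|_F$.

Let $h_j=m^{-1}\sum_iM_{ij}^2\in[0,1]$. Jensen's inequality, followed by (7) applied to $\mathbf 1h^T$, gives
$$r\|M_1\|_F^2\le\frac{mnr}{S}\langle A,\mathbf 1h^T\rangle\le C\Big(rm\sum_jh_j+\Lambda\Big)=C\big(r\|M\|_F^2+\Lambda\big).$$
Applying (7) to $M_1$, $M_2$ and $M_3$ proves (6). ∎

Let $\Omega$ be the event in Lemma 1. For binary vectors $s,t$, the bound (3) follows from (6) with $M=\sqrt{\Lambda/(mnr)}\,st^T$. It extends to all $s,t$ by bilinearity, as in Zhao, Hao and Zhu (2022).

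To prove (4), let $\bar F$ be $F$ with $(A,D)$ replaced by $(P,\bar D)$. By the definition of $p^a$,
$$\sum_jP_{ij}y_{jl}=e^{p_l^{z_i}}\sum_j\bar D_{ij}y_{jl},\qquad \sum_j\bar D_{ij}y_{jl}\asymp nr\beta_l .$$
On bounded intervals, $e^p(p-\gamma)-e^p+e^\gamma\asymp(p-\gamma)^2$. Hence $cW\le\bar F\le CW$.

Draw independent labels $k_i$ and $l_j$ with probabilities $u_{ik}$ and $y_{jl}$. Row $i$ receives no label with the remaining probability. Set
$$M_{ij}=p^{z_i}_{l_j}-\Gamma_{k_il_j},\qquad M'_{ij}=\exp(p^{z_i}_{l_j})-\exp(\Gamma_{k_il_j}),$$
with both equal to zero on unlabeled rows. These matrices have bounded entries, at most $KQ+1\le Q^2$ distinct rows, and at most $Q$ distinct columns. Also $|M'_{ij}|\le C|M_{ij}|$. Taking expectations over the drawn labels only,
$$F-\bar F=E\big[\langle A-P,M\rangle-\langle D-\bar D,M'\rangle\big],\qquad E\,r\|M\|_F^2=W .$$
For a small constant $\epsilon$, (6) applied to $\epsilon M$ and $\epsilon M'$ yields $|F-\bar F|\le C(\epsilon W+\Lambda/\epsilon)$. This proves (4). The column versions follow because (6) is symmetric in rows and columns. ∎

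### A.2 Proof of Proposition 2

For fixed $y$, the criterion equals a constant plus
$$-F(x,\Gamma)+\omega_1\sum_{i,k}\varphi(x_{ik}),\qquad \varphi(t)=-t\log t .$$
A row half-step maximizes over $x$. It therefore suffices to exhibit any label probabilities that achieve the stated gain, and these may depend on the true labels.

Write $W=W(x,\Gamma)=\sum_aW_a$, where $W_a$ is the contribution of true cluster $a$. Let $s(a)$ be an index $k$ that minimizes $\|\Gamma_k-p^a\|_y$.

*Emptying a cluster.* Fix a set $I$ of rows and an index $k_1$. Call $k$ eligible if $k\notin\{k_1,s(1),\dots,s(K)\}$. At least $Q/2$ indices are eligible. To *empty $k$ on $I$* means to move the mass $x_{ik}$ to $s(z_i)$ for every $i\in I$. We bound the sum, over eligible $k$, of the losses caused by these separate operations.

Let $u$ be the restriction of $x$ to rows in $I$ and eligible indices, and let $u'$ be the same mass after it has been moved. The increases in $F$ sum to $F(u',\Gamma)-F(u,\Gamma)$. Since $W(u',\Gamma)\le W(u,\Gamma)\le W$, this is at most $C(W+\Lambda)$ by (4).

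Because $\varphi'\ge-1$ on $(0,1]$, moving $x_{ik}$ lowers the entropy of row $i$ by at most $\varphi(x_{ik})+x_{ik}$. The weighted entropy losses therefore sum to at most $\omega_1m(\log Q+1)\le C\Lambda$. Consequently, some eligible $k_0$ can be emptied on $I$ at a cost of at most
$$C(W+\Lambda)/Q. \tag{8}$$

*Case 1: $W>C_1\Lambda$.* Choose $a$ with $W_a\ge c_0W$, put $k_1=s(a)$, and let $I$ be the set of rows outside $a$. Empty $k_0$ on $I$, and assign all rows of $a$ to $k_0$. Give $k_0$ any profile $\gamma$ in the box
$$\Xi=\big\{\gamma:\ |\gamma_l-p^a_l|\le\epsilon|\Gamma_{k_1l}-p^a_l|+d^{-2/3}\ \text{ for all }l\big\}.$$
For a small constant $\epsilon$, this box lies in $[-R,R]^Q$.

By the choice of $s(a)$, the new contribution of cluster $a$ to $W$ is at most $2\epsilon^2W_a+CN$. The weighted entropy lost on cluster $a$ is at most $C\Lambda$. By (4) and (8), the total gain is at least
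$$cW_a-C\epsilon^2W_a-C\Lambda-CW/Q .$$
Choose $\epsilon$ small, then $Q_0$ large, then $C_1$ large. The gain is then at least $\Lambda$. The constant $C_1$ does not depend on $Q$, and it remains valid if $Q_0$ is increased.

*Case 2: $W\le C_1\Lambda$, and $\alpha_{k_1}>c_0/2$ for some $k_1$.* Empty $k_0$ on all rows, and call the result $x'$. Then $x'_{ik_1}\ge x_{ik_1}$ and $W(x',\Gamma)\le W$. Give $k_0$ any profile in
$$\Xi=\big\{\gamma\in[-R,R]^Q:\ \|\gamma-\Gamma_{k_1}\|_\infty\le d^{-2/3}\big\},$$
and divide each $x'_{ik_1}$ equally between $k_0$ and $k_1$. This division raises the weighted entropy by at least $\omega_1m\alpha_{k_1}\log2\ge c_0^2N/3$.

The division changes $H$ by $\{\bar g(\gamma)-\bar g(\Gamma_{k_1})\}/2$, where $\bar g=\sum_ix'_{ik_1}g_i$ is concave. Put $\gamma'=\Gamma_{k_1}+d^{1/6}(\gamma-\Gamma_{k_1})$. Then $\|\gamma'-\Gamma_{k_1}\|_\infty\le d^{-1/2}$, so
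$$nr\sum_ix'_{ik_1}\|\gamma'-p^{z_i}\|_y^2\le2W+CN\le C\Lambda .$$
By (4), $\bar g(\gamma')-\bar g(\Gamma_{k_1})\ge-C\Lambda$. Concavity then gives $\bar g(\gamma)-\bar g(\Gamma_{k_1})\ge-C\Lambda d^{-1/6}$. The total gain is at least
$$N\Big(\frac{c_0^2}{3}-\frac{C\log Q}{Q}-\frac{C\log Q}{d^{1/6}}\Big)\ge cN,$$
once $Q_0$ and then $d_0$ are large.

*Probability of proposing the move.* In both cases, $\Xi$ is a product of subintervals of $[-R,R]$, each of length at least $d^{-2/3}$. On the $l$th interval, $|\gamma_l-\Gamma_{k_1l}|+1/d$ is at most $C$ times its length. Given $(k_0,k_1)$, the proposal density on $\Xi$ is therefore at least $(c/\log d)^Q/\mathrm{vol}(\Xi)$.

At most $Q^3$ constraints in (2) involve the new profile. When all other coordinates are fixed, each of them excludes an interval of length $2d^{-3/4}$ for one coordinate. Each thus excludes at most a fraction $2d^{-1/12}$ of $\Xi$. For large $d_0$, the probability of an admissible proposal with the stated gain is at least
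$$\tfrac12Q^{-2}(c/\log d)^Q\ge1/d. \qquad ∎$$

### A.3 Proof of Proposition 3

Let $\alpha_{ak}=m^{-1}\sum_{i:z_i=a}x_{ik}$, and define $\beta_{bl}$ similarly. Since the rows are settled,
$$\sum_{a,k}\alpha_{ak}\|\Gamma_k-p^a\|_y^2\le C(\log Q)/d. \tag{9}$$
Let $\epsilon\le c_0/2$ be a small constant, to be fixed in Case 2. Say that $k$ *serves* $a$ if $\alpha_{ak}\ge\epsilon/Q$, and use the same term for columns. If $k$ serves $a$, then (9) gives $\|\Gamma_k-p^a\|_y^2\le C_Q/d$.

Every true cluster is served by at least two fitted clusters. Otherwise its proportion would be less than $c_0/2+\epsilon\le c_0$, contrary to $H_1$.

**Lemma 2.** *Suppose $\|\Gamma_k-p^a\|_y^2$ and $\|\Gamma_{k'}-p^a\|_y^2$ are at most $C_Q/d$. Then at least half of the rows in cluster $a$ satisfy $\min(\hat x_{ik},\hat x_{ik'})\ge c_Q$. The same holds for columns.*

*Proof.* By the definition of $\hat x$,
$$\omega_1\log(1/\hat x_{ik})\le\big\{\max_hg_i(\Gamma_h)-g_i(p^a)\big\}+\big\{g_i(p^a)-g_i(\Gamma_k)\big\}+\omega_1\log Q .$$
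Sum over the rows of cluster $a$. The first terms sum to at most $C\Lambda$, by the lower bound in (4) with $u$ selecting a maximizing $h$ for each row. The second terms sum to at most $C_QN$, by the upper bound in (4).

The cluster has at least $c_0m$ rows and $\omega_1m\ge c_0N$. So the average of $\log(1/\hat x_{ik})$ over the cluster is at most $C_Q$. The same is true for $k'$, and Markov's inequality finishes the proof. ∎

*Case 1: some fitted cluster serves two true clusters.* By symmetry, suppose that row cluster $k$ serves $a$ and $a'\ne a$. Let $k'\ne k$ be another cluster serving $a$. By the triangle inequality, both $\Gamma_k$ and $\Gamma_{k'}$ are within $C_Q/\sqrt d$ of both $p^a$ and $p^{a'}$.

By $H_3$, there is a true column cluster $b$ with $|\mu^*_{ab}-\mu^*_{a'b}|\ge c_0$. Let $l\ne l'$ serve $b$. Lemma 2 gives sets $U$, $U'$ and $V$, which contain at least half of $a$, $a'$ and $b$ respectively, such that
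$$\hat x_{ik},\hat x_{ik'}\ge c_Q\quad(i\in U\cup U'),\qquad \hat y_{jl},\hat y_{jl'}\ge c_Q\quad(j\in V).$$
Let $u_{ik}=-u_{ik'}=1$ for $i\in U$, with all other entries zero. Define $u'$ from $U'$, and $v$ from $(V,l,l')$, in the same way. Then
$$H(u,v,\Gamma)=\kappa A(U,V)-\kappa'D(U,V),$$
where $\kappa=\Gamma_{kl}-\Gamma_{kl'}-\Gamma_{k'l}+\Gamma_{k'l'}$ and $\kappa'$ is the same contrast of the exponentiated entries. The corresponding identity holds for $u'$.

By (3), $D(U,V)\asymp D(U',V)\asymp S$, and
$$\frac{H(u,v,\Gamma)}{D(U,V)}-\frac{H(u',v,\Gamma)}{D(U',V)}=\kappa\Big\{\mu^*_{ab}-\mu^*_{a'b}+O\big(\sqrt{(\log Q)/d}\big)\Big\}.$$
Since $|\kappa|\ge d^{-3/4}$ by (2), one of $|H(u,v,\Gamma)|$ and $|H(u',v,\Gamma)|$ is at least $cSd^{-3/4}=cNd^{1/4}$. Each bracket on the right of (5) is at most $C_QN$. Thus (5) holds when $d_0$ is large.

*Case 2: every fitted cluster serves at most one true cluster.* Let $h(l)$ be the true column cluster served by $l$, chosen arbitrarily if there is none. Then $\sum_l\sum_{b\ne h(l)}\beta_{bl}\le L\epsilon$. The definition of $p^a$ gives
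$$\beta_l\,\big|p^a_l-\log\mu^*_{ah(l)}\big|\le C\sum_{b\ne h(l)}\beta_{bl}.$$
Hence $p^a$ is within $C\sqrt\epsilon$ of the vector $(\log\mu^*_{ah(l)})_l$ in the norm $\|\cdot\|_y$. Also $\sum_{l:h(l)=b}\beta_l\ge c_0-\epsilon\ge c_0/2$ for every $b$. By $H_3$, for $\epsilon$ small enough,
$$\|p^a-p^{a'}\|_y\ge c_3\qquad(a\ne a').$$

If $k$ is heavy, then $\alpha_{ak}\ge c_0d^{-1/2}$ for some $a$, and (9) gives $\|\Gamma_k-p^a\|_y\le C_Qd^{-1/4}$. Every $p^a$ has a heavy cluster this close to it, namely any cluster that serves $a$. For large $d_0$, linking at distance $d^{-1/8}$ therefore gives exactly one group for each true row cluster.

Moreover, any cluster $k$ with $\|\Gamma_k-p^a\|_y\le c_3/4$, heavy or not, joins the group of $a$. By (9),
$$M_{\rm row}\le\sum_{a,k}\alpha_{ak}\,1\{\|\Gamma_k-p^a\|_y>c_3/4\}\le C(\log Q)/d .$$
The argument for columns is the same, so the state is accurate. ∎

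### A.4 Proof of Theorem 1

Work on $\Omega$, and let $(x,y,\Gamma)$ be stable. Both sides are settled by Proposition 2. Since $J$ is strictly concave in $x$ and in $y$ separately, local maximality implies $x=\hat x$ and $y=\hat y$. In particular, all label probabilities are positive.

For $u$ and $v$ with zero row sums, the Hessian of $(s,t)\mapsto J(x+su,y+tv,\Gamma)$ at the origin is
$$\begin{pmatrix}-\omega_1\sum u_{ik}^2/x_{ik}&H(u,v,\Gamma)\\ H(u,v,\Gamma)&-\omega_2\sum v_{jl}^2/y_{jl}\end{pmatrix}.$$
It is negative semidefinite, which excludes (5). By Proposition 3, the state is accurate. ∎

### A.5 Proof of Theorem 2

Note that $\Delta\ge S/(m\omega_1)\ge c_0d$, so $\Delta$ is large when $d_0$ is. Every state visited by the algorithm satisfies $x=X(y,\Gamma)$.

**Lemma 3.** *If $x=X(y,\Gamma)$ and (5) holds, then candidate 4 raises $J$ by at least $\Delta^{-22}$ with probability at least $1/4$.*

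*Proof.* Regard $\tilde x=\sqrt{\omega_1}\,x$ and $\tilde y=\sqrt{\omega_2}\,y$ as Euclidean vectors. Then $H=\tilde x^TB\tilde y$, where
$$B=(A\otimes\Gamma-D\otimes e^\Gamma)/\sqrt{\omega_1\omega_2}$$
and the exponential is entrywise. Both $A$ and $D$ are nonnegative, with row sums $d_i^r$ and column sums $d_j^c$. The Schur test therefore gives $\|B\|\le\sigma$, where $\sigma=C_Q\Delta\ge1$.

*Linearization.* Let $\Sigma(x)$ be block diagonal with blocks $\mathrm{diag}(x_i)-x_ix_i^T$. It is positive semidefinite, $\|\Sigma(x)\|\le1$, and $\|\Sigma(x)-\Sigma(x')\|\le3\|\tilde x-\tilde x'\|$.

Let $\Psi$ be the E step, viewed as a map of $\tilde y\in\mathbb R^{nQ}$. Its Jacobian is $\Sigma(y^+)B^T\Sigma(x^+)B$, where $x^+$ and $y^+$ are the results of the two half-steps. Each half-step is $\sigma$-Lipschitz in these coordinates, so the Jacobian is $6\sigma^4$-Lipschitz. Let $G$ be the Jacobian at the current $\tilde y$, and put
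$$\varrho=\|\Sigma(x)^{1/2}B\,\Sigma(\hat y)^{1/2}\|^2 .$$
If $u$ has zero row sums and $\psi_{ik}=u_{ik}/x_{ik}$, then $u=\Sigma(x)\psi$ and $\psi^T\Sigma(x)\psi=\sum u_{ik}^2/x_{ik}$. The same holds for $v$ and $\hat y$. Thus (5) implies $\varrho\ge9$.

Write $\Sigma=\Sigma(\hat y)$ and $G_0=B^T\Sigma(x)B$. Then $\varrho$ is an eigenvalue of $G=\Sigma G_0$, and
$$G^t=\Sigma^{1/2}(\Sigma^{1/2}G_0\Sigma^{1/2})^{t-1}\Sigma^{1/2}G_0\qquad(t\ge1).$$
Hence
$$\varrho^t\le\|G^t\|\le\sigma^2\varrho^t\qquad(t\ge0). \tag{10}$$

*Escape.* Let $T=\lceil\Delta\rceil$, and let $h$ be a unit leading right singular vector of the $T$th power $G^{T}$. Let $\xi'=\xi-2\langle\xi,h\rangle h$, which has the same law as $\xi$. With probability at least $1/2$,
$$|\langle\xi,h\rangle|\ge\Delta^{-12}/(10\sqrt{nQ}). \tag{11}$$
Suppose that (11) holds, and that the orbits of $\tilde y+\xi$ and $\tilde y+\xi'$ under $\Psi$ both stay within $\Delta^{-10}$ of $\tilde y$ up to time $T$. Their difference $\delta_t$ satisfies $\delta_{t+1}=(G+E_t)\delta_t$ with $\|E_t\|\le6\sigma^4\Delta^{-10}$. Expanding the product and using (10),
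$$\big\|(G+E_{T-1})\cdots(G+E_0)-G^{T}\big\|\le\sigma^2\varrho^{T}\big\{(1+6\sigma^6\Delta^{-10})^{T}-1\big\}\le\varrho^{T}/2,$$
because $\sigma^8\Delta^{-10}T\le C_Q/\Delta$.

Since $\delta_0=2\langle\xi,h\rangle h$, we get $\|\delta_T\|\ge9^{T}|\langle\xi,h\rangle|$. But $9^T\ge N3^\Delta$, so (11) gives $\|\delta_T\|>2\Delta^{-10}$, a contradiction. Thus on the event (11) at least one of the two orbits leaves the ball. The orbit of $\tilde y+\xi$ therefore leaves it by time $T$ with probability at least $1/4$.

*Gain.* Let $(x^t,y^t)$, $1\le t\le T$, be the iterates, and put $y^0=y$. The loss due to the perturbation is
$$J(x,y,\Gamma)-J(x^1,y,\Gamma)=\omega_1\sum_i\mathrm{KL}(x^1_i\,\|\,x_i)\le\langle\tilde x^1-\tilde x,B\xi\rangle\le\sigma^2\Delta^{-24},$$
where the middle expression is the symmetrized divergence. Later row half-steps do not lower $J$. By Pinsker's inequality, the $t$th column half-step raises $J$ by
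$$\omega_2\sum_j\mathrm{KL}(y_j^{t-1}\,\|\,y_j^t)\ge\tfrac12\|\tilde y^t-\tilde y^{t-1}\|^2 .$$
If the orbit leaves the ball, the Cauchy–Schwarz inequality shows that the net gain is at least
$$\Delta^{-20}/(2T)-\sigma^2\Delta^{-24}\ge\Delta^{-22}. \qquad ∎$$

We now prove the theorem. The range of $J$ has length at most $C(S+\Lambda)\le CN\Delta$. The algorithm thus makes at most $CN\Delta^{23}$ moves. It spends at most $\lceil\Delta^3\rceil$ rounds at each state, and each round uses $O(\Delta)$ half-steps. This gives the bound on the running time.

Suppose the current state is not accurate. If one side is not settled, Proposition 2 applies to candidate 2 or 3. If both sides are settled, Proposition 3 and Lemma 3 apply to candidate 4. In either case, each round produces a move with probability at least $1/d$. The probability of stopping at this state is therefore at most $e^{-\Delta^3/d}\le e^{-c_0\Delta^2}$.

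A union bound over the visited states bounds the failure probability by $CN\Delta^{23}e^{-c_0\Delta^2}$. This is at most $1/N$, because $\Delta$ is large and $\Delta\ge\log N$. ∎

### A.6 Proof of Theorem 3

*Oracle errors.* Fix a small $\eta>0$, and put
$$Z_{ia}=\sum_jA_{ij}\log\frac{\mu^*_{z_iw_j}}{\mu^*_{aw_j}},\qquad \phi_i=\sum_{a\ne z_i}\min\big\{1,\ e^{-Z_{ia}+\eta(d_i^r+e_i)}\big\}.$$
Define $\phi'_j$ likewise, and let $\bar\phi=m^{-1}\sum_i\phi_i+n^{-1}\sum_j\phi'_j$.

By (1) and $H_1$–$H_3$, we have $I_i\asymp e_i\asymp nr\to\infty$. The inequality $\min(1,s)\le s^t$ for $t\in[0,1]$ and the Poisson bound on moment generating functions give $E\phi_i\le Ke^{-(1-C\eta)I_i}$. The same argument applies to columns. Choose $\eta$ with $C\eta<\varepsilon$. By Markov's inequality, $\bar\phi$ is $o_p(1)$ times the bound in the theorem, and also $\bar\phi=o_p(1)$.

*Small sets.* Given $\eta'>0$, every sufficiently small constant $\delta>0$ has the following property. With probability tending to one,
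$$A(U,V)\le\eta'mnr\,s\qquad\text{whenever }s=|U|/m+|V|/n\le4\delta. \tag{12}$$
Indeed, $EA(U,V)\le Cmnr\,s^2$. For small $\delta$, Chernoff's bound makes the failure probability for one nonempty pair at most $s^{\eta'mnrs/2}$. There are at most $(e/s)^{Ns}\le s^{-2Ns}$ pairs with given sizes. Since $mnr/N\to\infty$ and $s\ge1/N$, the product is eventually at most $s^{3Ns}\le N^{-3}$. Summing over the sizes proves (12).

Let $v\in[0,1]^n$ have mean $\bar v\le\delta$. It is a convex combination of indicators of sets of size at most $\lceil\delta n\rceil$. By (12),
$$\sum_{i\in U}(Av)_i\le\eta'mnr\,(|U|/m+\bar v)\qquad\text{whenever }|U|\le2\delta m .$$
Applying this to subsets of $\{i:(Av)_i>4\eta'nr\}$ shows that
$$\#\{i:(Av)_i>4\eta'nr\}\le m\bar v/3. \tag{13}$$

*Contraction.* By Theorem 2, with probability tending to one we start with the correct numbers of clusters and, after relabeling, with both errors at most $\delta$. While both errors are at most $\delta$, (3) shows that the M step estimates $\mu^*$ to within $C\delta$. The estimated cluster proportions are at least $c_0/2$. By (1) and (3), we also have $|\sum_{j,b}D_{ij}y_{jb}\hat\mu_{ab}-d_i^r|\le C\delta d_i^r$ for all $i$ and $a$.

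Let $v_j=1-y_{jw_j}$. In a row half-step, the log odds of $z_i$ against $a$ are then at least
$$Z_{ia}-C\delta d_i^r-C(Av)_i-C .$$
Choose $\eta'$, and then $\delta$, small relative to $\eta$. Every row outside the set in (13) then puts probability at most $\phi_i$ on wrong labels. The new row error is thus at most $\bar\phi+\bar v/3$. The same bound holds for column half-steps.

Both errors therefore remain below $\delta$, and after $t$ iterations each is at most $3\bar\phi/2+3^{-t}$. Rounding at most doubles an error, so the final labels satisfy
$$M_{\rm row}+M_{\rm col}\le6\bar\phi+4N^{-3}.$$
The left side is either zero or at least $1/N$, so it is at most $12\bar\phi$. This proves the stated bound. Exact recovery follows by applying the bound with a smaller $\varepsilon$, which makes its right side less than $1/N$. ∎
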